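\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\hd}{\hat d}
\newcommand{\bd}{\bar d}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pth}{\mathtt{path}}

\title{Nearly smallest phylogenetic forests from distorted metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(\eps,M)$ distortion of the metric of a binary tree $T$ gives the
distances between its $n$ leaves to within $\eps$, except that distances
above $M$ may be missing. Mossel showed how to recover from such data an
edge disjoint subforest of $T$ with at most $1+2^{-\Omega(M/g)}n$ trees,
where $g$ bounds the edge lengths. This is a bound for the worst tree.

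We give a polynomial time algorithm that is nearly optimal for each
individual tree whose edges have length at least $4\eps$. The number of
edges missing from its forest is at most $50$ times the number missing from
the best forest determined by the \emph{exact} distances up to $M-16\eps$.
In particular, it recovers all of $T$ whenever those distances determine $T$.
No upper bound on the edge lengths is needed, and the lower bound $4\eps$
cannot be reduced. The proof compares both forests with the number of vertices
that fail an explicit local test.

Under Mossel's original hypotheses, a second algorithm recovers edge lengths
as well and returns at most $\max\{1,16\,n\,2^{-(M-6\eps)/2g}\}$ trees.
\end{abstract}

\section{Introduction}

Distance methods reconstruct an evolutionary tree from estimates of the
distances between its leaves; see \cite{SS} for background. The estimates come
from sequences of limited length, and only the short distances are reliable.
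Erd\H{o}s, Steel, Sz\'ekely and Warnow \cite{ESSW} showed that the tree can be
recovered once the reliable distances include a quartet of nearest leaves
around every edge.

With less data one has to settle for part of the tree. Mossel \cite{M}
proposed to recover a forest of $\alpha$ edge disjoint subtrees, from which
the true tree is obtained by adding $\alpha-1$ edges. Suppose that distances
up to $M$ are known with error less than $\eps$, and that the edge lengths lie
in $[f,g]$ with $f>2\eps$. His main result \cite[Theorem 2.1]{M} states that
such a forest, with edge lengths accurate to $2\eps$, can be found in
polynomial time with
\begin{equation}\label{eq:mossel}
\alpha\le 1+\frac{60}{\sqrt2}\,n\,2^{-(M-\eps)/2g}.
\end{equation}
For a balanced tree with edges of length $g$, one cannot do better than order
$n2^{-M/2g}$.

Later work weakened the assumptions. The algorithm of \cite{DHJ} does not have
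to know $f$ or $g$. Gronau, Moran and Snir \cite{GMS} contract edges that are
too short to resolve. The closest result to ours is that of Daskalakis, Mossel
and Roch \cite{DMR}, who allow arbitrary edge lengths. Their forest keeps any
two leaves at distance below $M/2-O(\eps)$ in one tree, and they show by an
example that $M/2$ cannot be increased in a guarantee of this form.

The lower bounds in \cite{M,DMR} concern particular trees, and on other trees
the data may determine far more than the algorithms return. Take a caterpillar
whose inner edges have length $f$, with $12\eps<f<M/6$, and whose pendant
edges have length $\Lambda$, with $2\Lambda+f=M-12\eps$. Away from its two
ends, only consecutive leaves are within distance $M$. The algorithms of
\cite{M,DMR} return $n$ isolated leaves. Yet the data determine the whole
tree, because a missing entry tells us that a distance is large. This raises
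the following problem. What is the smallest number of trees that the data
allow for a \emph{given} tree, and can it be attained efficiently?

We solve this problem up to a constant factor in $\alpha-1$ and an additive
$O(\eps)$ in $M$. We call a vertex \emph{loose} if it fails a test involving
its three edges and the distances to a few nearest leaves. If there are $N$
loose vertices, then our algorithm returns at most $1+5N$ trees, while every
correct method needs at least $1+N/10$, even when it has exact distances up to
a slightly smaller radius. The case $N=0$ locates, for each tree and to within
$O(\eps)$, the value of $M$ at which complete reconstruction becomes possible.

This result assumes $f\ge4\eps$ and concerns the topology of the forest. Both
restrictions are necessary. For $f\ge2\eps$ we give a second algorithm, which
has all the conclusions of Mossel's theorem, improves the constant in
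(\ref{eq:mossel}), and allows edges longer than $g$. It also supplies a proof
of the exponent in (\ref{eq:mossel}). The argument in the arXiv version of
\cite{M} glues balls of radius $(M-7\eps)/6$, and on the balanced tree this
gives about $n2^{-M/12g}$ trees. That argument therefore proves the bound
$2^{-\Omega(M/g)}n$ of its abstract, but not the stated exponent. The algorithm
of \cite{DMR} gives about $n2^{-M/4g}$ trees on the same input. We know of no
earlier proof with exponent $M/2g$.

Several of our tools are borrowed. Nearest leaves as representatives of
subtrees come from \cite{ESSW}, and triples of leaves represent vertices in
\cite{CK}. Locating vertices along the path between two close leaves, and
extending a split by connectivity, are techniques of \cite{DMR}. The depth of
a directed edge is used to count trees in \cite{M}. Our benchmark is a maximum
agreement forest \cite{AS} of all trees consistent with the data. The question
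of which sets of exact distances determine a tree is studied in \cite{DHS},
where a missing entry carries no information.

The paper is organized as follows.
\begin{itemize}
\item Section \ref{sec:def} states the results and their consequence for
sequence data.
\item Section \ref{sec:links} identifies some vertices of $T$, called nodes,
and some paths between them, called links.
\item Links may overlap in ways that the data do not reveal. Section
\ref{sec:super} selects links whose union can be reconstructed.
\item Section \ref{sec:count} shows that the selection fails only next to
loose vertices, which proves the main theorem.
\item The appendices contain the sampling estimate, the lower bounds and the
second algorithm.
\end{itemize}

\section{Definitions and main results}\label{sec:def}

Let $T$ be a binary tree (all internal degrees are $3$) with labeled leaf set
$L$, and let $n=|L|$. The edges have positive lengths, which induce a path
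metric $d$ on the vertices.

\begin{Definition}[\cite{M}]
A symmetric function $\hd:L\times L\to[0,\infty]$ is an \emph{$(\eps,M)$
distortion} of $d$ if $d(p,q)>M$ whenever $\hd(p,q)=\infty$, and
$|\hd(p,q)-d(p,q)|<\eps$ whenever $\hd(p,q)<\infty$.
\end{Definition}

We may assume $\hd(p,p)=0$. Our algorithms are given $\hd$, $\eps$ and $M$.

The \emph{span} $[A]$ of $A\subset L$ is the smallest subtree containing $A$.
Suppressing its vertices of degree two gives the restriction $T|A$. Since $T$
is binary, the spans of two disjoint sets of leaves share a vertex only if
they share an edge. A \emph{forest of $T$} is a family of leaf-labeled trees
$T|L_1,\dots,T|L_\alpha$, where the $L_\beta$ partition $L$ and have disjoint
spans. By \cite[Lemma 3.5]{M}, $T$ is obtained from any such forest by adding
$\alpha-1$ edges, each end of a new edge being an isolated leaf or a new
vertex subdividing an edge.

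\begin{Definition}
Two trees on $L$, with metrics $d$ and $d'$, \emph{agree up to $\rho$} if
$d(p,q)=d'(p,q)$ for all leaves $p,q$ for which one of these numbers is at
most $\rho$. Let $\opt_\phi(T,\rho)$ be the least number of trees in a common
forest of all binary trees that agree with $T$ up to $\rho$ and have edge
lengths at least $\phi$.
\end{Definition}

Consider a method that receives the exact distances up to $\rho$, is told that
all other distances exceed $\rho$, and is promised that no edge is shorter
than $\phi$. If it never returns a false forest, then it returns at least
$\opt_\phi(T,\rho)$ trees, whatever its running time.

Removing an internal vertex $x$ leaves three \emph{branches}. The \emph{depth}
of a branch is the distance from $x$ to the nearest leaf in it. Number the
branches $B_1,B_2,B_3$ so that their depths satisfy $h_1\le h_2\le h_3$. Let
$x_i$ be the neighbor of $x$ in $B_i$, let $e_i=d(x,x_i)$, and put
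\[
\omega(x)=h_2+h_3 .
\]
For distinct vertices $v,w$, let $a(v,w)\le b(v,w)$ be the depths of the two
branches at $v$ that do not contain $w$. The leaves of these branches are
\emph{behind $v$}, as seen from $w$. If $v$ is a leaf, then $v$ is the only
leaf behind $v$, and $a(v,w)=b(v,w)=0$.

\begin{Definition}
An internal vertex $x$ is \emph{firm at radius $m$} if $\omega(x)\le m$, or if
both of the following hold:
\begin{align}
h_3+e_1+b(x_1,x)&\le m,\label{eq:F1}\\
h_2+h_3-2\min\{e_2,e_3\}&\le m.\label{eq:F2}
\end{align}
Leaves are also firm. The other vertices are \emph{loose}, and $N(T,m)$
denotes their number.
\end{Definition}

When $\omega(x)>m$, no distance between $B_2$ and $B_3$ is at most $m$, so $x$
can be moved without changing the short distances. Condition (\ref{eq:F1})
stops it from passing $x_1$, and (\ref{eq:F2}) stops it from passing $x_2$ or
$x_3$. The caterpillar of the introduction has no loose vertex at radius
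$M-12\eps$. Our main result is the following.

\begin{Theorem}\label{thm:main}
Let $T$ be a binary tree with $n\ge5$ leaves and all edge lengths at least
$4\eps$. Let $\hd$ be an $(\eps,M)$ distortion of its metric, with $M>20\eps$.
In time polynomial in $n$ one can compute a forest of $T$ whose number of
trees $\alpha$ satisfies
\begin{itemize}
\item $\alpha-1\le 5\,N(T,M-12\eps)$;
\item $\alpha-1\le 50\,\bigl(\opt_{2\eps}(T,M-16\eps)-1\bigr)$;
\item $\alpha-1\le 50\,\bigl(\opt_{4\eps}(T,M-20\eps)-1\bigr)$, if all edge
lengths are at least $8\eps$.
\end{itemize}
\end{Theorem}

In the last item the competing method has the same promise as our algorithm.
The last two items follow from the first and from a lower bound that holds
tree by tree.

\begin{Theorem}\label{thm:lower}
Let $\rho,\phi>0$, and let $T$ be a binary tree with $n\ge5$ leaves and all
edge lengths at least $2\phi$. Then
\[
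\opt_\phi(T,\rho)\ge 1+\tfrac1{10}N(T,\rho+2\phi).
\]
\end{Theorem}

Appendix \ref{sec:lower} proves this. It also shows that Theorem
\ref{thm:main} fails if $4\eps$ is replaced by any smaller number, and that
the edge lengths of its forest need not be determined by the data. When edge
lengths are required, or the noise is larger, we have the following.

\begin{Theorem}\label{thm:variant}
Let $T$ be a binary tree with all edge lengths at least $2\eps$, and let $\hd$
be an $(\eps,M)$ distortion of its metric, with $M>6\eps$. In polynomial time
one can compute a forest of $T$ and the lengths of all its edges with error
less than $2\eps$. For every $g>0$, its number of trees satisfies
\[
\alpha\le\max\bigl\{1,\;16\,n\,2^{-(M-6\eps)/2g}+16K_g\bigr\},
\]
where $K_g$ is the number of edges of $T$ longer than $g$.
\end{Theorem}

Under the hypotheses of \cite{M} we have $K_g=0$ and $\eps<g/2$. Since
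$16\cdot2^{5/4}<60/\sqrt2$, Theorem \ref{thm:variant} implies
(\ref{eq:mossel}). By running both algorithms and keeping the smaller forest,
we may add its bound on $\alpha$ to those of Theorem \ref{thm:main}.

\medskip\noindent{\bf Sequences and distances.}
In the CFN model a character assigns signs $\xi_p\in\{-1,1\}$ to the leaves,
with $\mathbf{E}[\xi_p\xi_q]=e^{-d(p,q)}$. We use the following standard
estimate. Its analogue for general Markov models is
\cite[Proposition 2.2]{M}.

\begin{Proposition}\label{prop:sample}
Let $0<\eps\le1$ and $0<\delta<1$. From
$k\ge32\,\eps^{-2}e^{2M}\ln(n^2/\delta)$ independent characters one can
compute a function that is an $(\eps,M)$ distortion of $d$ with probability at
least $1-\delta$.
\end{Proposition}

Thus, for fixed $\eps$ and $\delta$, Theorems \ref{thm:main} and
\ref{thm:variant} apply to sequences of length $k$ with
$M=\frac12\ln(k/\ln n)-O(1)$. The optimality we claim is among methods that
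use the short distances. Methods that estimate ancestral sequences, such as
\cite{MHR}, use more information and can reach deeper.

\section{Nodes and links}\label{sec:links}

In Sections \ref{sec:links}--\ref{sec:count} we assume the hypotheses of
Theorem \ref{thm:main}. Put $M_j=M-2j\eps$. A set of leaves is
\emph{$j$-short} if $\hd(p,q)\le M_j-\eps$ for all its pairs. Thus
\begin{equation}\label{eq:short}
d(p,q)\le M_{j+1}\ \Longrightarrow\ \{p,q\}\text{ is $j$-short}
\ \Longrightarrow\ d(p,q)<M_j .
\end{equation}
The \emph{median} of three distinct leaves is the vertex at which they lie in
three different branches.

\begin{Lemma}\label{lem:median}
One can decide in polynomial time whether two $0$-short triples have the same
median and, if so, which of their leaves lie in the same branch at it.
\end{Lemma}

\begin{proof}
Consider all ordered triples of distinct leaves whose three estimates are
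finite. Suppose two of them differ in one coordinate, say $(p,q,r)$ and
$(p,q,r')$. Both medians lie on $\pth(p,q)$, and
\[
\bigl|d(p,r)-d(q,r)-d(p,r')+d(q,r')\bigr|
\]
is twice the distance between them. This number is $0$ or at least $8\eps$,
and we know it with error less than $4\eps$. So we can tell whether the
medians coincide. If they do, then $r$ and $r'$ lie in the same branch, and we
join the two triples.

In a component of the resulting graph, the median and the branch of each
coordinate are constant. Conversely, fix a nearest leaf in each branch at a
vertex $x$. Given a $0$-short triple with median $x$, replace its leaves one at
a time by the fixed leaves of their branches. No true distance increases, so
all estimates stay finite. Hence two $0$-short triples with the same median,
listed in the same order of branches, lie in one component.
\end{proof}

\begin{Definition}
A \emph{node} is a leaf or the median of a $2$-short triple. A \emph{port} is
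a node together with one of its edges.
\end{Definition}

By Lemma \ref{lem:median} we can list the nodes and the ports without
repetition. The least diameter of a triple with median $x$ is $\omega(x)$.
Hence, for internal $x$,
\begin{equation}\label{eq:node}
\omega(x)\le M_3\ \Longrightarrow\ x\text{ is a node}
\ \Longrightarrow\ \omega(x)<M_2 .
\end{equation}

A $j$-short pair $(p,q)$ of distinct leaves \emph{$j$-marks} a node $v$ if
$v\in\{p,q\}$, or if $v$ is the median of a $j$-short triple $(p,q,r)$. In the
first case put $r=v$. We call $r$ a \emph{marker} of $v$. In both cases
\begin{equation}\label{eq:marker}
d(p,r)-d(q,r)=d(p,v)-d(q,v).
\end{equation}
Suppose that $(p,q)$ $0$-marks two distinct nodes $v,w$. By (\ref{eq:marker})
we can estimate their signed distance along $\pth(p,q)$ with error less than
$2\eps$. So we know their order, and therefore the ports at the two ends of
$\pth(v,w)$.

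\begin{Definition}
Two distinct nodes $v,w$ form a \emph{link} $vw$ if some $3$-short pair
$0$-marks both. The link is \emph{strong} if some $4$-short pair $1$-marks
both.
\end{Definition}

We identify a link with its path in $T$, and fix an estimate $\hat\ell(vw)$ of
its length with error less than $2\eps$. For links $vy$ and $vu$,
\begin{equation}\label{eq:order}
y\text{ is an interior vertex of }vu\ \Longrightarrow\
\hat\ell(vy)<\hat\ell(vu).
\end{equation}
To describe links in terms of $d$, put
\begin{align*}
\chi(v,w)&=a(v,w)+d(v,w)+a(w,v),\\
\sigma(v,w)&=b(v,w)+d(v,w)+a(w,v).
\end{align*}
Call a pair of distinct nodes \emph{tame} if $\chi(v,w)\le M_4$ and
$\sigma(v,w),\sigma(w,v)\le M_1$.

\begin{Lemma}\label{lem:links}
Let $v,w$ be distinct nodes.
\begin{itemize}
\item[(a)] If $vw$ is a link, then $\chi(v,w)<M_3$. A strong link is tame.
\item[(b)] A tame pair is a link. Any nearest leaf $p$ behind $v$ and any
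nearest leaf $q$ behind $w$ form a pair that $0$-marks both nodes.
\item[(c)] If $\chi(v,w)\le M_5$ and $\sigma(v,w),\sigma(w,v)\le M_2$, then
$vw$ is a strong link.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $q$ be behind $w$, and let $p,r$ lie in the two different branches behind
$v$, with $p=r=v$ if $v$ is a leaf. Then $d(p,q)\ge\chi(v,w)$ and
$\max\{d(p,q),d(r,q)\}\ge\sigma(v,w)$. Together with (\ref{eq:short}) and the
symmetric statement at $w$, this gives (a).

Now let $p$ and $q$ be nearest, and let $r$ be nearest in its branch. Then
$d(p,q)=\chi(v,w)$ and $d(r,q)=\sigma(v,w)$, while $d(p,r)<M_2$ by
(\ref{eq:node}). The same holds at $w$. Now (b) and (c) follow from
(\ref{eq:short}).
\end{proof}

\section{Super-trees for links}\label{sec:super}

Each port will nominate at most two of the links that leave through it. Fix a
port at a node $v$, and among the links through it let $vw$ minimize
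$\hat\ell$. Ties are broken arbitrarily throughout. If there is no such link,
or if $vw$ is not strong, the port nominates nothing. Otherwise $vw$ is its
\emph{first nominee}.

Let $vu$ be another link through the port. We need a test showing that it does
not pass through $w$. A \emph{witness} for $vu$ is a tuple of leaves
$(p,q,z,r)$ such that $(p,q)$ $0$-marks $v,u$ in this order, $(p,z)$ $0$-marks
$v,w$ in this order, and $r$ is a marker of $w$ for $(p,z)$. Put
\[
\hat\psi=\hd(p,q)+\hd(z,r)-\hd(p,r).
\]
By (\ref{eq:marker}), $\hat\psi$ differs by less than $3\eps$ from
$\psi=d(v,q)+d(w,z)-d(v,w)$. Moreover
\begin{equation}\label{eq:psi}
\psi\ \ge\ \Psi(u):=d(v,u)+a(u,v)+a(w,v)-d(v,w).
\end{equation}
If $vu$ is tame, Lemma \ref{lem:links}(b) provides a witness with
$\psi=\Psi(u)$. The same nearest leaf $p$ serves for $vu$ and $vw$, since they
use the same port.

\begin{Definition}
The link $vu$ \emph{clears} $w$ if it has a witness with
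\[
\hat\psi\le M-3\eps\qquad\text{and}\qquad \hd(q,z)\ge\hat\psi+4\eps,
\]
where $\hd(q,z)=\infty$ is allowed. Among the links that clear $w$, if any,
choose one minimizing $\hat\ell$. It is the \emph{second nominee} of the port
if it is strong and has a witness with $\hat\psi\le M-9\eps$. A link is
\emph{kept} if the ports at both of its ends nominate it.
\end{Definition}

By (\ref{eq:psi}), a second nominee $vu$ satisfies $\Psi(u)<M_3$. The main
result of this section is the following.

\begin{Theorem}\label{thm:super}
Let $F\subset T$ be the union of the nodes and the kept links. Let
$L_1,\dots,L_\alpha$ be the nonempty intersections of $L$ with the components
of $F$. Then the trees $T|L_\beta$ form a forest of $T$, and they can be
computed in polynomial time.
\end{Theorem}

\begin{Lemma}\label{lem:clear}
Let $vw$ be the first nominee of a port and $vu$ another link through it.
\begin{itemize}
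\item[(a)] If $vu$ clears $w$, then $w$ does not lie on $vu$.
\item[(b)] If $w$ does not lie on $vu$, the link $vu$ is tame, and
$\Psi(u)\le M_3$, then $vu$ clears $w$.
\end{itemize}
\end{Lemma}

\begin{proof}
Suppose $w$ lies on $vu$, and take a witness with $\hat\psi\le M-3\eps$. Then
$d(q,z)\le d(q,w)+d(w,z)=\psi<M$. So $\hd(q,z)<\psi+\eps<\hat\psi+4\eps$,
which proves (a).

For (b), note that $u$ does not lie on $vw$, by (\ref{eq:order}). So the two
links part at a vertex $x\notin\{u,w\}$. Take a witness with $\psi=\Psi(u)$.
Then $\hat\psi<M_3+3\eps=M-3\eps$, and
\[
d(q,z)=\psi+2d(x,w)\ge\psi+8\eps .
\]
Therefore $\hd(q,z)>\psi+7\eps>\hat\psi+4\eps$.
\end{proof}

\begin{Lemma}\label{lem:interior}
No interior vertex of a kept link is a node.
\end{Lemma}

\begin{proof}
Suppose the kept link $vu$ has interior nodes. Let $y$ be the one closest to
$v$ and $y'$ the one closest to $u$. We first show that $vy$ or $y'u$ is tame.

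Since $d(v,y)+a(y,v)\le d(v,u)+a(u,v)$ and $vu$ is tame, we have
$\chi(v,y)\le M_4$ and $\sigma(v,y)\le M_1$. Consider the branch at $y$ that
contains $v$. If one of its nearest leaves is behind $v$, then
$\sigma(y,v)\le\omega(y)<M_2$, and $vy$ is tame.

Otherwise the path from $y$ to a nearest leaf of that branch turns off
$\pth(y,v)$ at a vertex $x$ strictly between $y$ and $v$. By the choice of
$y$, the vertex $x$ is not a node. Put $P=d(x,v)+a(v,u)$ and
$Q=d(x,u)+a(u,v)$. Two of the branches at $x$ have depth at most $P$, and the
third has depth at most $Q$. Hence
\[
M_3<\omega(x)\le\max\{2P,P+Q\}.
\]
As $P+Q=\chi(v,u)\le M_4$, we get $P>M_3/2$. If $y'u$ is not tame either, the
same argument gives a vertex $x'$ between $y'$ and $u$ with
$d(x',u)+a(u,v)>M_3/2$. Then $\chi(v,u)>M_3$, a contradiction.

By symmetry we may assume that $vy$ is tame. It is then a link through the
same port as $vu$, and $\hat\ell(vy)<\hat\ell(vu)$. So $vu$ is the second
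nominee of this port. Let $vw$ be the first. By Lemma \ref{lem:clear}(a), $w$
does not lie on $vu$, and so it does not lie on $vy$. Also
$\Psi(y)\le\Psi(u)<M_3$. By Lemma \ref{lem:clear}(b), $vy$ clears $w$. This
contradicts the choice of $vu$.
\end{proof}

\begin{Lemma}\label{lem:cross}
Two kept links with no common port can meet only at a common end.
\end{Lemma}

\begin{proof}
Suppose that $vw$ and $v'w'$ share a vertex interior to one of them. By Lemma
\ref{lem:interior} it is interior to both, so they share an edge. Their
intersection is a path with distinct ends $x,y$. If $x$ or $y$ were a node,
the links would share a port there. So neither is a node, and the links part
at both $x$ and $y$.

Name the ends so that $v,v'$ are on the side of $x$. Let $P,P'$ be the
distances from $x$ to the nearest leaves behind $v,v'$. Let $Q,Q'$ be the
distances from $y$ to the nearest leaves behind $w,w'$. Then
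\begin{equation}\label{eq:two}
P+d(x,y)+Q\le M_4,\qquad P'+d(x,y)+Q'\le M_4 .
\end{equation}
The three depths at $x$ are at most $P$, $P'$ and $d(x,y)+\min\{Q,Q'\}$. Since
$\omega(x)>M_3$, (\ref{eq:two}) forces $P+P'>M_3$. In the same way $Q+Q'>M_3$.
This contradicts the sum of the inequalities (\ref{eq:two}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:super}]
The spans $[L_\beta]$ lie in different components of $F$, so they are
disjoint. The links and witnesses can be listed in polynomial time, and hence
so can the kept links. It remains to reconstruct $F$, up to vertices of degree
two.

Form a graph whose vertices are the ports and whose edges are the kept links.
Its degrees are at most two. Take a component with $k\ge2$ ports, listed in
order along a path or a cycle. Let $v_1,\dots,v_k$ be their nodes, and let
$S\subset T$ be the union of the links of the component. If $k=2$, then $S$ is
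a path.

Let $k\ge3$. Two links through one port share their first edge. Its other end
is not a node, since otherwise both links would stop there by Lemma
\ref{lem:interior}. So the interiors of the links of the component form a
connected set containing no node. It follows that $v_1,\dots,v_k$ are distinct
and are the leaves of $S$. For $2\le i\le k-2$, the consecutive links joining
$v_1,\dots,v_i$ are disjoint from those joining $v_{i+1},\dots,v_k$, by Lemma
\ref{lem:cross}. Hence $S$ has the $k-3$ splits
\[
\{v_1,\dots,v_i\}\,|\,\{v_{i+1},\dots,v_k\},
\]
and is a subdivision of the caterpillar with leaves in the order
$v_1,\dots,v_k$.

By Lemma \ref{lem:cross}, the subtrees $S$ of different components meet only
at nodes. Gluing the known paths and caterpillars at their nodes therefore
gives $F$, up to vertices of degree two. The trees $T|L_\beta$ can be read off
from it.
\end{proof}

\section{Distorted metrics and loose vertices}\label{sec:count}

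We now prove Theorem \ref{thm:main}. Firm and loose refer to the radius
$m=M_6=M-12\eps$. Every firm internal vertex satisfies $h_1+h_3\le m$, because
$h_1\le h_2$ and $h_1\le e_1+b(x_1,x)$.

Let $x$ be a firm vertex that is not a node. Then $\omega(x)>M_3$, so
(\ref{eq:F1}) and (\ref{eq:F2}) hold. We claim that $x_1$ is a node. If $x_1$
is internal, its three depths are $a(x_1,x)$, $b(x_1,x)$ and $e_1+h_2$. Since
$a(x_1,x)\le h_3$, (\ref{eq:F1}) bounds the sum of any two of them by $m$, and
the claim follows from (\ref{eq:node}).

For a firm vertex $x$, put $x^*=x$ if $x$ is a node, and $x^*=x_1$ otherwise.
Thus $x^*$ is always a node.

\begin{Lemma}\label{lem:strong}
Let $xy$ be an edge with firm ends and $x^*\ne y^*$. Then $x^*y^*$ is a strong
link containing $xy$. Every link that traverses this edge from $x$ to $y$
reaches $y^*$.
\end{Lemma}

\begin{proof}
If $x^*=y$, then $y$ is a node and $y^*=x^*$. So $x^*\ne y$, and similarly
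$y^*\ne x$. Hence $\pth(x^*,y^*)$ contains $xy$.

Let $h$ be the distance from $x$ to the nearest leaf on the $y$ side of the
edge. It is attained by a leaf behind $y^*$. This is clear if $y^*=y$, and
otherwise holds because $y_1$ lies in the shallowest branch at $y$. The same
is true with $x$ and $y$ exchanged. So $\chi(x^*,y^*)$ is the least distance
between two leaves separated by $xy$. At an internal end of $xy$, this
distance is at most $h_1+h_3\le m$.

Next, $\sigma(x^*,y^*)=b(x^*,y^*)+d(x^*,x)+h$. If $x$ is a leaf, this equals
$\chi(x^*,y^*)$. If $x$ is an internal node, it is at most $\omega(x)<M_2$. If
$x$ is not a node, it is at most $m$ by (\ref{eq:F1}). The same bounds hold
for $\sigma(y^*,x^*)$, so the link is strong by Lemma \ref{lem:links}(c).

The last assertion is trivial if $y$ is a node. Otherwise a link that enters
$y$ from $x$ must continue. If it does not continue to $y_1$, it joins the two
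deepest branches at $y$. Its value of $\chi$ is then at least $\omega(y)>M_3$,
contrary to Lemma \ref{lem:links}(a).
\end{proof}

Let $R$ consist of the loose vertices and those of their neighbors that are
not nodes. It contains no leaf.

\begin{Lemma}\label{lem:kept}
If $xy$ is an edge with $x,y\notin R$ and $x^*\ne y^*$, then $x^*y^*$ is kept.
\end{Lemma}

\begin{proof}
By symmetry it suffices to show that the link is nominated at $x^*$. If $x$ is
a node, then every link through this port reaches $y^*$ by Lemma
\ref{lem:strong}. By (\ref{eq:order}), $x^*y^*$ is the first nominee.

Suppose that $x$ is not a node, and put $v=x_1$. Then $y\in\{x_2,x_3\}$. Since
$x\notin R$, both $x_2$ and $x_3$ are firm. By Lemma \ref{lem:strong},
$vx_2^*$ and $vx_3^*$ are strong links, and every link through the port
reaches $x_2^*$ or $x_3^*$. By (\ref{eq:order}), one of these two links is the
first nominee. Call it $vw$, and call the other $vu$. As in the proof of Lemma
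\ref{lem:strong}, the depths $h_2$ and $h_3$ are attained behind $x_2^*$ and
$x_3^*$. Hence, by (\ref{eq:F2}),
\[
\Psi(u)=h_2+h_3-2d(x,w)\le m .
\]
By Lemma \ref{lem:clear}, $vu$ clears $w$, and no link through $w$ does. Every
other link that clears $w$ therefore has $u$ in its interior, and has larger
$\hat\ell$. Finally, a witness with $\psi=\Psi(u)$ has
$\hat\psi<m+3\eps=M-9\eps$. So $vu$ is the second nominee.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Return the forest of Theorem \ref{thm:super}. By Lemma \ref{lem:kept}, two
leaves in the same component of $T-R$ lie in the same component of $F$. So
$\alpha$ is at most the number of components of $T-R$.

A component of $R$ contains some number $k\ge1$ of loose vertices, and has at
most $4k$ vertices. They all have degree three, so at most $4k+2$ edges leave
it. Deleting it increases the number of components by at most $4k+1\le5k$.
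Therefore $\alpha\le1+5N(T,m)$. The other two bounds follow from Theorem
\ref{thm:lower} with $\phi=2\eps$ and $\phi=4\eps$.
\end{proof}

\appendix

\section{Large deviations for the CFN distance}

We prove Proposition \ref{prop:sample}. For a pair of leaves let
$\theta=e^{-d(p,q)}$, and let $\hat\theta$ be the empirical mean of
$\xi_p\xi_q$. Put $\hd(p,q)=-\ln\hat\theta$ if $\hat\theta\ge e^{-M}/2$, and
$\hd(p,q)=\infty$ otherwise. By Hoeffding's inequality, all pairs satisfy
$|\hat\theta-\theta|<\eps e^{-M}/4$ except with probability at most
$n^2\exp(-k\eps^2e^{-2M}/32)\le\delta$. When they do, $d(p,q)\le M$ implies
that $\hd(p,q)$ is finite. Each finite entry has
$|\theta/\hat\theta-1|<\eps/2$, and so $|\hd(p,q)-d(p,q)|<\eps$. \qed

\section{Lower bounds}\label{sec:lower}

\subsection{Loose vertices force many trees}

We prove Theorem \ref{thm:lower}. Put $m=\rho+2\phi$. Call two branches
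\emph{far} if all distances between their leaves exceed $\rho$. An internal
edge is surrounded by four branches, which it divides into two pairs. Call the
edge \emph{movable} if some binary tree with edge lengths at least $\phi$
agrees with $T$ up to $\rho$ and pairs these four branches differently.

\begin{Lemma}\label{lem:slide}
Let $xy$ be an internal edge, with branches $A,B$ at $x$ and $C,D$ at $y$. If
$B$ is far from both $A$ and $D$, then $xy$ is movable.
\end{Lemma}

\begin{proof}
Detach $B$ and suppress $x$. Attach $B$ to the midpoint of the edge from $y$
into $C$, lengthening its edge so that the distances from $B$ to $C$ are
unchanged. The distances from $B$ to $A$ and $D$ increase, and no other
distance between leaves changes.
\end{proof}

\begin{Lemma}\label{lem:loose}
Let $x$ be loose at radius $m$. Then some edge at $x$ is movable, or else $x_3$
has an internal neighbor other than $x$, and the edge from $x_3$ to every such
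neighbor is movable.
\end{Lemma}

\begin{proof}
Since $\omega(x)>m$, the branches $B_2$ and $B_3$ are far.

Suppose first that (\ref{eq:F1}) fails. If $x_1$ is internal, then $B_3$ is
also far from the deeper branch behind $x_1$, and $xx_1$ is movable by Lemma
\ref{lem:slide}. If $x_1$ is a leaf, then $h_1+h_3>m$, so the two sides of the
edge $xx_3$ are far. By Lemma \ref{lem:slide}, every internal edge adjacent to
$xx_3$ is movable. If $x_2$ is internal, this includes $xx_2$. If $x_2$ is a
leaf, the second alternative holds, since $n\ge5$.

Suppose now that (\ref{eq:F1}) holds and (\ref{eq:F2}) fails. Write
$\{i,j\}=\{2,3\}$ with $e_i\le e_j$, so that $h_2+h_3-2e_i>m$. The vertex $x_i$
is internal, since otherwise $h_i=e_i$ and $h_j>m$, contrary to (\ref{eq:F1}).

If $e_j-e_i\ge2\phi$, detach $B_j$ and suppress $x$. Take the point at distance
$\phi$ from $x_i$ on an edge leading away from $x$, and attach $B_j$ there by
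an edge of length $e_j-e_i-\phi$. All edges have length at least $\phi$. The
only distances between leaves that change are those from $B_2$ to $B_3$, and
they remain at least $h_2+h_3-2e_i-2\phi>\rho$. So $xx_i$ is movable.

If $e_j-e_i<2\phi$, then $(h_2-e_2)+(h_3-e_3)>\rho$. Choose $l\in\{2,3\}$ with
$h_l-e_l>\rho/2$. Then $x_l$ is internal, and the two branches behind it are
far from each other and from $B_{5-l}$. So $x_lx$ is movable by Lemma
\ref{lem:slide}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take a common forest with $\alpha=\opt_\phi(T,\rho)$ trees. Call an internal
vertex of $T$ \emph{full} if it has degree three in some span $[L_\beta]$, and
\emph{deficient} otherwise. The span $[L_\beta]$ has at least $|L_\beta|-2$
full vertices, so the number $k$ of deficient vertices is at most
$2(\alpha-1)$. A deficient vertex has an edge outside all spans, and hence at
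most two full neighbors. So the set $W$ of full vertices with a deficient
neighbor has size at most $2k$.

A movable edge has a deficient end. Otherwise some $L_\beta$ meets all four
branches around it, and $T|L_\beta$ changes when they are paired differently.

Let $x$ be loose, full and not in $W$. Then no edge at $x$ is movable, and
$x_3$ is not deficient. By Lemma \ref{lem:loose}, $x_3\in W$ and $x$ is the
only full neighbor of $x_3$. So there are at most $|W|$ such vertices $x$.
Altogether $N(T,m)\le k+2|W|\le5k\le10(\alpha-1)$.
\end{proof}

\subsection{The noise level and the edge lengths}

Let $0<f<4\eps$. Join the roots of two fixed rooted binary trees $U,U'$, with
edge lengths at least $f$, by a path of length $4f$. Let $M$ be large and put
$\Lambda=2M/3$. We add two leaves $z,z'$ in two ways.

In $T$, an edge of length $f$ joins the midpoint of the path to a vertex $x$,
from which $z$ and $z'$ hang by edges of length $\Lambda$. In $T'$, the leaves
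$z,z'$ hang by edges of length $\Lambda+f$ from the two points of the path at
distance $f/2$ from its midpoint. In both trees $z$ and $z'$ are more than $M$
apart. Every other distance between leaves differs by at most $f/2<2\eps$.
Averaging the two metrics and setting $\hd(z,z')=\infty$ gives a common
$(\eps,M)$ distortion. A method that is correct on both trees must return at
least two trees on this input.

On the other hand, $N(T,3M/4)=0$ for large $M$. Indeed, $x$ satisfies
(\ref{eq:F1}) and (\ref{eq:F2}), and every other internal vertex has
$\omega\le\Lambda+O(1)$. By Theorem \ref{thm:main} with a sufficiently small
noise parameter, the exact distances up to $4M/5$ determine the topology of
$T$. So the hypothesis $4\eps$ in Theorem \ref{thm:main} cannot be reduced,
whatever constants replace $5$ and $50$.

For the edge lengths, return to the caterpillar of the introduction. Shorten a
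pendant edge far from the ends by $\eta$, and lengthen the two adjacent inner
edges by $\eta$. The new tree agrees with the old one up to $M$. So the data
determine the topology but not the lengths.

\section{A variant of the method}

We prove Theorem \ref{thm:variant}. The algorithm merges sets of leaves, and
keeps a nearby leaf in every direction within each span.

\subsection{Shallow sets}

A set $A\subset L$ is \emph{$t$-shallow} if for every edge $xy$ of $[A]$, taken
in either direction, some leaf of $A$ on the side of $y$ is within distance $t$
of $x$. Singletons are $t$-shallow. Two disjoint sets of leaves are
\emph{$t$-close} if each has a leaf within distance $t$ of the span of the
other. Disjoint $t$-shallow sets whose spans meet are $t$-close.

\begin{Lemma}\label{lem:shallow}
(a) The union of two $t$-close, $t$-shallow sets is $t$-shallow.

(b) If a partition of $L$ has disjoint spans and no two parts are $s$-close,
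then every $s$-shallow set lies in one part.
\end{Lemma}

\begin{proof}
(a) Let the sets be $A$ and $B$. We need only check an edge $xy$ of $[A\cup B]$
that lies in neither span. It separates them, say with $B$ on the side of $y$.
A leaf of $B$ within $t$ of $[A]$ is then within $t$ of $x$.

(b) Suppose the $s$-shallow set $K$ meets two parts. Then there are a part $A$
and an edge $xx'$ of $[K]$ with $x\in[A]$ and $x'\notin[A]$. Choose them so
that the distance $d(x,A)$ from $x$ to the nearest leaf of $A$ is smallest.
Some $q\in K$ on the side of $x'$ has $d(x,q)\le s$, and it lies in a part
$B\ne A$. Let $y$ be the first vertex of $[B]$ on $\pth(x,q)$. The edge by
which this path enters $y$ was a candidate in our choice, so
$d(x,A)\le d(y,B)\le d(y,q)$. Hence $d(y,A)\le d(x,q)\le s$. Thus $A$ and $B$
are $s$-close, a contradiction.
\end{proof}

\begin{Lemma}\label{lem:number}
Let all edges of a binary tree have length $1$, and let $r\ge1$ be an integer.
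Its $n$ leaves can be partitioned into at most $\max\{1,8n2^{-r}\}$ sets that
are $r$-shallow.
\end{Lemma}

\begin{proof}
Take such a partition with the least number $\alpha$ of parts, and suppose
$\alpha\ge2$. By Lemma \ref{lem:shallow}(a), no two parts are $r$-close, so the
spans are disjoint. The edges outside the spans form binary trees, which we
call \emph{gaps}. The leaves of a gap, called its \emph{feet}, lie in different
spans.

For a foot $x\in[A]$ put $\eta(x)=d(x,A)$ and $\mu(x)=2^{\eta(x)-r}$. If $A$ is
a singleton, then $\eta(x)=0$. Otherwise shallowness, applied to an edge of
$[A]$ directed into $x$, gives $\eta(x)\le r-1$. So $\mu(x)\le1/2$. Two feet of
one gap satisfy
\begin{equation}\label{eq:feet}
d(x,y)+\max\{\eta(x),\eta(y)\}\ge r+1,
\end{equation}
because their parts are not $r$-close. In particular $d(x,y)\ge2$, and every
gap has at least three feet.

We claim that a gap with $j$ feet satisfies
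\begin{equation}\label{eq:gap}
\sum\mu(x)\ge j/8+1/2 .
\end{equation}
If the path between two feet has $i\ge1$ interior vertices, then (\ref{eq:feet})
gives $\mu(x)+\mu(y)\ge2^{-i}\ge(3-i)/4$. Any even set of feet can be paired by
vertex disjoint paths: take a pairing of least total length. The gap has $j-2$
interior vertices. For even $j$, the sum is thus at least
$\frac14(3j/2-(j-2))=j/8+1/2$. For odd $j$, take two feet at distance $2$. One
of them has $\mu\ge1/2$. Pairing all feet but this one contributes at least
$\frac14(3(j-1)/2-(j-2))>j/8$ more. This proves (\ref{eq:gap}).

Next let $[A]$ contain $k$ feet. We claim that
\begin{equation}\label{eq:part}
2^{-r}|A|\ge\sum\mu(x)-\tfrac58(k-1).
\end{equation}
This is an equality for singletons. Otherwise root $[A]$ at a foot $x$, and add
the gap edge at each other foot. In the resulting tree, every vertex that is
not a leaf has two children. So the numbers $2^{-d(x,y)}$, over its leaves $y$,
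sum to $1$. This gives $1\le|A|2^{-\eta(x)}+(k-1)/4$, and hence
$2^{-r}|A|\ge\mu(x)-(k-1)/8$. Each other foot has $\mu\le1/2$, and
(\ref{eq:part}) follows.

Let there be $G$ gaps. The incidence graph of spans and gaps is a tree, so
there are $\alpha+G-1$ feet. Summing (\ref{eq:part}) and using (\ref{eq:gap}),
\[
2^{-r}n\ge\frac{\alpha+G-1}{8}+\frac G2-\frac58(G-1)=\frac\alpha8+\frac12 .
\qedhere
\]
\end{proof}

\subsection{Reconstructing a shallow set}

From now on all edges have length at least $2\eps$, and $t=M/2$. Let $\bd$ be
$\hd$ with every infinite entry replaced by $M+\eps$, so that $\bd<d+\eps$
everywhere. When $\hd(p,p')$ and $\hd(q,q')$ are finite, put
\begin{align*}
\Delta(pp',qq')={}&\min\{\bd(p,q)+\bd(p',q'),\ \bd(p,q')+\bd(p',q)\}\\
&-\hd(p,p')-\hd(q,q').
\end{align*}

\begin{Lemma}\label{lem:four}
(a) If $\pth(p,p')$ and $\pth(q,q')$ share an edge, then $\Delta<0$.

(b) Let the two paths be disjoint, with closest vertices $v$ and $w$. If all
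six estimates are finite, or if $p,p'$ are within $t$ of $v$ and $q,q'$ are
within $t$ of $w$, then $\Delta>0$.
\end{Lemma}

\begin{proof}
In (a), let $p,q$ be on the same side of the shared edge. Then
$d(p,q)+d(p',q')\le d(p,p')+d(q,q')-4\eps$, and the claim follows. In (b),
either hypothesis gives $\bd(p,q)\ge d(p,v)+d(w,q)+\eps$, and likewise for the
other three cross pairs.
\end{proof}

\begin{Lemma}\label{lem:rebuild}
If $A$ is $t$-shallow, one can compute $T|A$, and its edge lengths with error
less than $2\eps$, in polynomial time.
\end{Lemma}

\begin{proof}
We work in $T|A$. First we show that a bipartition $X|Y$ of $A$ is a split if
and only if $\Delta(pq,p'q')<0$ for all $p,p'\in X$ and $q,q'\in Y$ for which
it is defined. A split has this property by Lemma \ref{lem:four}(a). If $X|Y$
is not a split, then $[X]\cap[Y]$ is a subtree with at least one edge. Let
$v,w$ be two leaves of this subtree. Of the two branches at $v$ outside it, one
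has only leaves of $X$ and the other only leaves of $Y$. Choose $p\in X$ and
$q\in Y$ in them, within $t$ of $v$. Choose $p',q'$ at $w$ in the same way.
Then $\Delta(pq,p'q')>0$ by Lemma \ref{lem:four}(b).

Next we list candidates for this test. For each pair $q,q'\in A$ with a finite
estimate, form the graph on $A$ that joins $p$ and $p'$ when $\Delta(pp',qq')$
is defined and positive. List the components of all these graphs. Let $vw$ be
an internal edge, and let $X$ be the set of leaves on the side of $v$. Take
$q,q'$ in the two other branches at $w$, within $t$ of $w$. We claim that $X$
is a component for this pair. By Lemma \ref{lem:four}(a), no edge of the graph
leaves $X$. Root the side of $v$ at $v$. At each of its internal vertices
choose a leaf within distance $t$ below each child. These two leaves are joined
by Lemma \ref{lem:four}(b), so $X$ is connected by induction. Testing the
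listed sets therefore yields all nontrivial splits, and these give the tree
\cite{SS}.

Finally, let $e=vw$ be any edge, with sides $X$ and $Y$. Estimate its length by
\[
\tfrac12\min\bigl\{\hd(p,q)+\hd(p',q')-\hd(p,p')-\hd(q,q')\bigr\},
\]
over $p,p'\in X$ and $q,q'\in Y$ for which the four entries are finite. With
$d$ in place of $\hd$, each expression is twice the distance between
$\pth(p,p')$ and $\pth(q,q')$, and so is at least $2d(e)$. It remains to find
an admissible choice with equality. Take $p\in X$ within $t$ of $w$, and
$q'\in Y$ within $t$ of $v$. Take $p'\in X$ in the other branch at $v$, within
$t$ of $v$, and $q\in Y$ in the other branch at $w$, within $t$ of $w$. If $v$
or $w$ is a leaf, take $p'=p$ or $q=q'$ respectively. All four distances are at
most $2t=M$, as required.
\end{proof}

\subsection{Merging}

\begin{proof}[Proof of Theorem \ref{thm:variant}]
Put $s=t-3\eps$. Call a leaf $p\notin B$ \emph{near} $B$ if there are
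$q,q'\in B$, possibly equal, with
\[
\hd(p,q)+\hd(p,q')-\hd(q,q')\le M-3\eps,
\]
all three entries being finite. The left side estimates twice the distance from
$p$ to $\pth(q,q')$ with error less than $3\eps$. So a leaf near $B$ is within
$t$ of $[B]$. Conversely, if $B$ is $t$-shallow and $p$ is within $s$ of $[B]$,
then $p$ is near $B$. To see this, take $q,q'$ within $t$ of the vertex of
$[B]$ closest to $p$, one in each direction, or $q=q'$ if $B$ is a singleton.

Start with the partition into singletons. Merge two parts $A,B$ as long as one
of the following holds:
\begin{itemize}
\item each has a leaf near the other;
\item some $p,p'\in A$ and $q,q'\in B$ have six finite estimates and
$\Delta(pp',qq')<0$.
\end{itemize}
In the second case the spans meet, by Lemma \ref{lem:four}(b). So in both cases
$A$ and $B$ are $t$-close, and all parts remain $t$-shallow by Lemma
\ref{lem:shallow}(a).

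The final spans are disjoint. Indeed, if $[A]$ and $[B]$ shared an edge $xy$,
each of $A$ and $B$ would have a leaf on each side of it within $t$ of $x$, and
the second rule would apply by Lemma \ref{lem:four}(a). By the first rule, no
two final parts are $s$-close. Lemma \ref{lem:rebuild} now gives the forest and
its edge lengths. By Lemma \ref{lem:shallow}(b), $\alpha$ is at most the size
of any partition of $L$ into $s$-shallow sets.

Fix $g>0$ and put $r=\lfloor s/g\rfloor$, so that
$8n2^{-r}\le16\,n\,2^{-(M-6\eps)/2g}$. If $r=0$ there is nothing to prove. If
$K_g=0$, a set that is $r$-shallow for unit lengths is $s$-shallow for $d$, and
Lemma \ref{lem:number} gives the bound.

If $K_g>0$, delete the edges longer than $g$. Join each of their $2K_g$ ends by
a new edge to the root of a new complete binary tree of height $r$. This
produces binary trees with $n+2K_g2^r$ leaves in total, and at least $2^r$
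leaves each. Give all edges unit length and apply Lemma \ref{lem:number} to
each tree. We obtain at most $8n2^{-r}+16K_g$ sets. None contains both an old
and a new leaf, since all leaves beyond a joining edge are $r+1$ steps from its
old end. The sets of old leaves therefore partition $L$, and they are
$s$-shallow in $T$.
\end{proof}

\end{document}
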